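# Shortest Effect Size Confidence Intervals for Hierarchical Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Benchmark experiments are nested: binaries contain executions, and executions contain measurements. Kalibera and Jones derived optimal repetition counts for such experiments and an asymptotic confidence interval for a ratio of mean execution times. Their optimum is over balanced designs that use the sample mean, with known, constant variances.

We determine the exact asymptotic length of the shortest valid interval over all adaptive designs and all methods of inference, with any number of levels and no assumption on the variances. One data-driven procedure attains this length for every distribution with times in a known range, and its coverage is guaranteed at every budget. With constant variances, well chosen balanced designs are within 2.02% of the optimal length. In general they can be worse by an arbitrarily large factor.

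## 1 Introduction

A claim about performance usually takes the form of a ratio: the mean execution time of a new system over that of an old one. Its uncertainty has several sources, and repeating them has very different costs. A build may take twenty minutes and a measurement a fraction of a second. The experimenter therefore needs to know how to spend a time budget, and how short an interval that budget can buy.

Kalibera and Jones [2020] answer these questions for experiments that treat every binary and every execution alike. An experimenter can do much more, such as abandoning a quiet execution, returning to a noisy binary, or using a non-linear estimator. We allow all of these. The paper makes four contributions.

1. **The Exact Optimum.** With budget $B$, the least expected length of a valid $1-\alpha$ interval for $\theta=\mu_N/\mu_O$ is asymptotically
$$\frac{2z}{\mu_O\sqrt B}\Big(\sqrt{\Gamma_N}+\theta\sqrt{\Gamma_O}\Big),\qquad z=\Phi^{-1}(1-\alpha/2),$$
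in the local minimax sense (Theorem 5.1). Here $\Gamma$ is the least product of cost and variance among unbiased rules for exploring a single binary.
2. **A Procedure That Attains It.** The procedure needs only the costs and bounds on the execution time. It never exceeds its budget, and its coverage holds at every budget.
3. **A Finite-Budget Bound.** No bounded unbiased estimator of a mean has variance below $\Gamma/B$, at any distribution or budget.
4. **Evaluation.** We give explicit bounds on $\Gamma$, compute it in several cases, and quantify the loss from balanced designs.

## 2 Background: Current Planning Methods

### 2.1 The Currently Proposed Method

Number the levels from $1$ (measurements) to $L\ge2$ (which we call binaries). Creating a node at level $i$ costs $a_i>0$, and that level contributes variance $\sigma_i^2$. In the notation of Kalibera and Jones, $a_1=1$ and $a_{i+1}=c_i$.

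A balanced design gives every node of level $i+1$ the same number $n_i$ of children. Each binary then has $k_i=n_i\cdots n_{L-1}$ nodes of level $i$, with $k_L=1$. Its cost times the variance of its sample mean is
$$\Big(\sum_i a_ik_i\Big)\Big(\sum_i\sigma_i^2/k_i\Big).\tag{1}$$
Kalibera and Jones show that the minimum over positive real counts is at
$$n_i=\sqrt{\frac{a_{i+1}\,\sigma_i^2}{a_i\,\sigma_{i+1}^2}},\tag{2}$$
where (1) equals $(\sum_i\sqrt{a_i}\,\sigma_i)^2$. The cases of two and three levels are classical [Cochran 1977]. They then apply the interval of Fieller [1954], using the same counts for both systems.

### 2.2 What It Leaves Open

The counts (2) depend on unknown variances and need not be integers. The variance at each level is assumed to be the same in every parent node. The optimisation considers no other design and no other estimator. Finally, coverage for non-normal data is only asymptotic.

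### 2.3 Related Efforts

Armstrong [2022] proves sharp efficiency bounds over adaptive designs in which covariates are observed and each unit yields at most one outcome. Lee and Valiant [2021] and Nguyen [2026] allow hidden states and repeated visits. They obtain optimal costs, up to constant factors, for non-linear functionals of two-level models. Unbiased adaptive allocation over a fixed pool of items is studied by Hu et al. [2026], and adaptive stopping of benchmarks by Koch et al. [2026]. We know of no earlier exact constant for the mean of a general hierarchy with hidden states and unrestricted adaptive sampling.

For independent bounded observations, there are intervals with guaranteed coverage and asymptotically Gaussian length [Romano and Wolf 2000; Austern and Mackey 2022; Ming et al. 2026]. Our last calibration step is of this kind, and we claim no novelty for it.

We also borrow several ideas:

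- the cost–variance criterion [Glynn and Whitt 1992];
- design-unbiasedness for adaptive sampling [Thompson 1990];
- randomised bias correction [Rhee and Glynn 2015];
- reducing interleaved experiments to single streams [Lee and Valiant 2021];
- comparing sampling with and without replacement [Diaconis and Freedman 1980];
- adding Gaussian noise to make information deterministic [Armstrong 2022];
- writing expected length as an integral of false coverage probabilities [Pratt 1961].

## 3 Outline of the Approach

Section 4 describes the procedure, and Section 5 proves that it is valid and optimal.

The main difficulty is the lower bound. The states of the nodes are hidden, and we have no formula for the least favourable perturbation. We obtain one by duality. On a finite tree, the square root of the best cost–variance product is a seminorm of the quantity being estimated. A supporting functional of this seminorm gives a perturbation about which no plan learns more than one unit of information per unit of cost. Resampling the finite tree then extends this limit to experiments with arbitrarily many repetitions.

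## 4 For Practitioners: The Procedure without Proofs

Scale the execution times so that they lie in a known range $[\beta,1]$ with $\beta>0$. The costs may differ between the two systems.

### 4.1 Designing the Experiments

Let $\mathbb T_n$ be the tree of one binary in which every non-leaf has $n$ children. Its leaves carry an array $w$ of measurements, with average $\bar w$. For a set $A$ of leaves, let $c(A)$ be the total cost of those leaves and their ancestors.

A *plan* reads at least one leaf. After each reading it stops or chooses an unread leaf, as a Borel function of its transcript so far. A *rule* $\rho$ is a finite lottery over plans, each of which outputs a bounded Borel function of its transcript. To run a rule, we start a fresh binary and create nodes only when they are needed.

Suppose that plan $l$ has probability $p_l$ and outputs $f_l(w)$ on the array $w$. Let $G_n$ be the automorphism group of the rooted tree $\mathbb T_n$. The *target* of the rule is
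$$\rho^\circ(w)=\sum_l p_l\,\frac1{|G_n|}\sum_{g\in G_n}f_l(gw).$$
The rule is *unbiased* if $\rho^\circ(w)=\bar w$ for every $w$. This condition does not involve the distribution of the data. Every balanced design with its sample mean is an unbiased rule.

**Example.** Take $L=2$ and fix a typical time $y_0$. Read one leaf, and output $y_0$ if it equals $y_0$. Otherwise read all $n$ leaves and output the average of those that differ from $y_0$. If $j$ entries differ from $y_0$, a random relabelling puts one of them first with probability $j/n$. The rule is therefore unbiased.

### 4.2 Running the Experiment and Summarising the Results

Start from a list of $k$ unbiased rules whose costs and absolute outputs are at most $M\ge1$. Put
$$r=\lceil\sqrt B\,\rceil,\qquad \delta=M^2\sqrt{2\ln(12kB)/r},\qquad B'=B-2kMr.$$
To *fall back* is to stop and report $[\beta,1/\beta]$. Fall back at once if the list is empty, $B<2/\alpha$, or $B'\le0$. Below, $s\in\{O,N\}$ indexes the systems.

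1. **Choose the rules.** Run each rule $r$ times on each system. Let $\hat\mu$ be its mean output, clipped to $[\beta,1]$, and put
$$C^+=\text{mean cost}+2\delta,\qquad V^+=\max\{0,\ \text{mean squared output}-\hat\mu^2\}+3\delta.$$
For each system keep the first rule that minimises $C^+V^+$.

2. **Divide the budget.** Put $\lambda_N=1$, $\lambda_O=(\hat\mu_N+\delta)/\max\{\hat\mu_O-\delta,\beta\}$, and
$$g_s=\lambda_s\sqrt{C_s^+V_s^+},\qquad r_s=\Big\lfloor\frac{B'g_s}{(g_O+g_N)\,C_s^+}\Big\rfloor.$$
Fall back if either $r_s$ is less than $r$.

3. **Calibrate.** Put
$$\mathrm{se}^2=\sum_s\frac{\lambda_s^2V_s^+}{r_s},\qquad b=2M\max_s\frac{\lambda_s}{r_s},\qquad \kappa=\frac1B+\frac{2b}{z\sqrt{\alpha/2}\;\mathrm{se}}.$$
Fall back if $\kappa>\alpha/2$. Otherwise let $z'=\Phi^{-1}(1-(\alpha-\kappa)/2)$.

4. **Measure.** Run the chosen rule $r_s$ more times on system $s$, falling back if the budget would be exceeded. With $\bar f_s$ the mean of these new outputs, report
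$$I_B=\{\vartheta\in[\beta,1/\beta]:\ |\bar f_N-\vartheta\bar f_O|\le z'\,\mathrm{se}\}.$$

A *library* is a fixed sequence of unbiased rules. At budget $B$, the list is its longest initial segment with $k\le\ln B$ and $M\le\ln B$.

## 5 For Scientists: The Theorem and Its Proof

### 5.1 Statistical Model and Main Result

A *hierarchical law* $P$ consists of a distribution for the state $X_L$ of a binary and, for each $i<L$, a kernel giving the state $X_i$ of a child from the state $X_{i+1}$ of its parent. State spaces are arbitrary standard Borel spaces. Binaries are independent, and each child is drawn independently from the kernel at its parent's state. Only $X_1=Y\in[\beta,1]$ is observed. Write $\mu=\mathbb EY$.

Let $P^{(n)}$ be the law of the array $W$ on $\mathbb T_n$. It is invariant under $G_n$, so the output of an unbiased rule has mean $\mu$. Write $C_P(\rho)$ for the expected cost of a rule and $V_P(\rho)$ for the variance of its output. Define
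$$\Gamma(P)=\inf\{C_P(\rho)V_P(\rho):\ n\ge1,\ \rho\text{ an unbiased rule on }\mathbb T_n\}.$$

The two systems are independent, with laws $\mathbf P=(P_O,P_N)$. At each step, a *procedure* stops, creates a binary, or creates a child of any existing non-leaf node, in either system. Its choices depend measurably on past measurements and an independent seed, and its total cost never exceeds $B$. It is *honest* if its final interval contains $\theta=\mu_N/\mu_O$ with probability at least $1-\alpha$ under every pair of laws.

An honest interval can be tailored to be unusually short at one chosen law [Pratt 1961]. As usual, we therefore measure length over shrinking neighbourhoods:
$$U_m(\mathbf P)=\{\mathbf Q:\ d_{\rm TV}(Q_s^{(m)},P_s^{(m)})\le1/m\ \text{ for }s=O,N\}.$$

**Theorem 5.1.** *Fix $\alpha\in(0,1)$ and put*
$$\ell^*(\mathbf P)=\frac{2z}{\mu_O}\Big(\sqrt{\Gamma(P_N)}+\theta\sqrt{\Gamma(P_O)}\Big),$$
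*where each $\Gamma$ uses the costs of its own system.*

*(a) There is one library for which the procedure of Section 4.2 is honest at every budget and satisfies, for every $\mathbf P$,*
$$\lim_{m\to\infty}\ \limsup_{B\to\infty}\ \sup_{\mathbf Q\in U_m(\mathbf P)}\sqrt B\;\mathbb E_{\mathbf Q}|I_B|\ \le\ \ell^*(\mathbf P).$$

*(b) Every family of honest procedures satisfies, for every $\mathbf P$ and $m$,*
$$\liminf_{B\to\infty}\ \sup_{\mathbf Q\in U_m(\mathbf P)}\sqrt B\;\mathbb E_{\mathbf Q}|I_B|\ \ge\ \ell^*(\mathbf P).$$

*(c) Suppose a procedure with budget $B$ on one system returns a bounded estimator $\hat\mu$ that is unbiased under every hierarchical law. Then $\operatorname{var}_P\hat\mu\ge\Gamma(P)/B$ for every $P$.*

### 5.2 Confidence Interval for the Ratio of Means

We first construct the library.

**Lemma 5.2.** *There is a countable set of unbiased rules over which the infimum of $C_PV_P$ equals $\Gamma(P)$, for every $P$ and all costs.*

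*Proof.* Call a rule *dyadic* if its decision and output functions are constant on the cells of a dyadic grid, and its outputs and lottery probabilities are rational. There are countably many dyadic rules.

Given such a rule $\rho$ and a rational $q\in(0,1)$, define $\rho[q]$ as follows. Run $\rho$ and obtain its output $f$. With probability $1-q$, output $f$. Otherwise read the remaining leaves and output $f+(\bar w-\rho^\circ(w))/q$. The function $\bar w-\rho^\circ$ is $G_n$-invariant, so $\rho[q]$ is unbiased. We take the set of all $\rho[q]$.

Now fix $P$ and an unbiased rule $\rho$ on $\mathbb T_n$. Each of its plans consists of finitely many Borel functions: a decision and an output for each ordered list of distinct leaves. Dyadic cells generate the Borel sets. Each decision function therefore agrees with a dyadic one outside an event of arbitrarily small probability. Each output function is a limit in probability of uniformly bounded dyadic ones.

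We thus obtain dyadic rules $\rho_j$ whose lottery probabilities converge to those of $\rho$, and whose costs and outputs converge, plan by plan, in $L^2(P^{(n)})$. Since $P^{(n)}$ is invariant, $e_j=\|\bar W-\rho_j^\circ(W)\|_2\to0$. With $c_*$ the cost of the whole tree,
$$C_P(\rho_j[q])\le C_P(\rho_j)+qc_*,\qquad \sqrt{V_P(\rho_j[q])}\le\sqrt{V_P(\rho_j)}+e_j/\sqrt q.$$
Let $j\to\infty$ and then $q\to0$. ∎

**Lemma 5.3 (Berry–Esseen; van Beek [1972] gives a constant below 1).** *Let $D$ be a sum of independent centred variables, each at most $b$ in absolute value, with $\operatorname{var}D=\sigma^2>0$. Then the distribution function of $D/\sigma$ is everywhere within $b/\sigma$ of $\Phi$.*

*Proof of Theorem 5.1(a).* Use an enumeration of the set in Lemma 5.2 as the library.

*The pilot.* Step 1 computes $6k$ averages of variables whose ranges have length at most $2M^2$. By Hoeffding's inequality, all are within $\delta$ of their expectations except with probability $1/B$. Call the pilot *good* in that case. For every listed rule we then have
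$$C+\delta\le C^+\le C+3\delta,\qquad V\le V^+\le V+6\delta,\tag{3}$$
and also $\theta\le\lambda_O\le\theta+O(\delta)$.

*Coverage.* Condition on a good pilot that reaches Step 4. Falling back only enlarges the interval, so we may suppose that all runs are completed. The variable $D=\bar f_N-\theta\bar f_O$ is a sum of independent centred terms bounded by $b$. Its variance $\sigma^2$ is at most $\mathrm{se}^2$.

If $\sigma\le z\sqrt{\alpha/2}\,\mathrm{se}$, Chebyshev's inequality and $z'\ge z$ give $\Pr(|D|>z'\mathrm{se})\le\alpha/2\le\alpha-1/B$. Otherwise Lemma 5.3 gives
$$\Pr(|D|>z'\mathrm{se})\le\alpha-\kappa+2b/\sigma\le\alpha-1/B.$$
Adding the probability of a bad pilot proves honesty.

*Length.* The following estimates are uniform over laws and good pilots. We have $\delta=B^{-1/4+o(1)}$ and $B'/B\to1$. Since $V_s^+\ge3\delta$,
$$B^{-1/8-o(1)}\le g_s\le B^{o(1)},\qquad B^{7/8-o(1)}\le r_s\le O(B),\qquad \mathrm{se}\ge B^{-5/8-o(1)}.$$
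Hence $\kappa\le B^{-1/4+o(1)}$. For large $B$ the procedure reaches Step 4, and
$$z'\to z,\qquad \mathrm{se}^2=\sum_s\frac{g_s^2}{C_s^+r_s}=(1+o(1))\frac{(g_O+g_N)^2}{B}.$$

Next, $\sum_sr_sC_s^+\le B'$ and $r_s\ge r$. By (3) and Hoeffding's inequality, Step 4 stays within budget and has $|\bar f_O-\mu_O|\le\delta$, except with probability $O(1/B)$. Outside these exceptions, $|I_B|\le2z'\mathrm{se}/(\mu_O-\delta)$. Since $|I_B|\le1/\beta$ always, the exceptions and the bad pilots add only $O(1/B)$ to the expected length.

Fix library rules $\rho_O$ and $\rho_N$. They are listed for all large $B$. By (3) and the choice made in Step 1, uniformly in $\mathbf Q$,
$$\sqrt B\,\mathbb E_{\mathbf Q}|I_B|\le\frac{2z}{\mu(Q_O)}\Big(\sqrt{(C_{Q_N}V_{Q_N})(\rho_N)}+\theta(\mathbf Q)\sqrt{(C_{Q_O}V_{Q_O})(\rho_O)}\Big)+o(1).\tag{4}$$
The main term is a continuous function of expectations of bounded functions on fixed finite trees. As $m\to\infty$, it converges uniformly on $U_m(\mathbf P)$ to its value at $\mathbf P$. Taking the infimum over $\rho_O,\rho_N$ and using Lemma 5.2 finishes the proof. ∎

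### 5.3 A Least Favourable Perturbation for One Binary

Call a function of the array *symmetric* if it is $G_n$-invariant. For a plan $\pi$, let $A_\pi$ be the set of leaves it reads and $\mathcal F_\pi$ the $\sigma$-field of its transcript.

**Lemma 5.4.** *For every $P$, $n$ and $\varepsilon>0$, there is a bounded symmetric Borel function $S$ such that, under $P^{(n)}$,*
$$\mathbb ES=0,\qquad \mathbb E[S\bar W]\ge\sqrt{\Gamma(P)}-\varepsilon,$$
*and every plan $\pi$ on $\mathbb T_n$ satisfies*
$$\mathbb E\big[\mathbb E[S\mid\mathcal F_\pi]^2\big]\le\mathbb E\,c(A_\pi).\tag{5}$$

*Proof.* For a bounded symmetric Borel function $\varphi$, put
$$\|\varphi\|_*=\inf\big\{\sqrt{C_P(\rho)V_P(\rho)}:\ \rho\text{ a rule on }\mathbb T_n,\ \rho^\circ=\varphi\big\}.$$
Reading every leaf shows that
$$\|\varphi\|_*^2\le c_*\operatorname{var}\varphi(W).\tag{6}$$
Scaling the outputs shows that $\|\cdot\|_*$ is absolutely homogeneous.

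To prove the triangle inequality, take rules with targets $\varphi,\varphi'$. Write $f,f'$ for their outputs, $\nu,\nu'$ for their means, $C,C'$ for their expected costs and $V,V'$ for their variances. With probability $p$, run the first and output $(f-\nu)/p+\nu+\nu'$. Otherwise run the second and output $(f'-\nu')/(1-p)+\nu+\nu'$. This rule has target $\varphi+\varphi'$ and cost–variance product
$$\big(pC+(1-p)C'\big)\Big(\frac Vp+\frac{V'}{1-p}\Big).$$
The infimum over $p\in(0,1)$ is $(\sqrt{CV}+\sqrt{C'V'})^2$. So $\|\cdot\|_*$ is a seminorm.

By the Hahn–Banach theorem there is a linear functional $\Lambda$ with $|\Lambda\varphi|\le\|\varphi\|_*$ and $\Lambda\bar w=\|\bar w\|_*\ge\sqrt{\Gamma(P)}$. By (6), $\Lambda$ is continuous in $L^2(P^{(n)})$ and vanishes on constants. Hence $\Lambda\varphi=\mathbb E[S_0\varphi]$ for some centred symmetric $S_0\in L^2$.

Equip a plan $\pi$ with any bounded output $f$, and let $f^\circ$ be the resulting target. By invariance,
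$$\mathbb E[S_0f]=\mathbb E[S_0f^\circ]\le\|f^\circ\|_*\le\sqrt{\mathbb Ec(A_\pi)}\;\|f\|_2.$$
Such $f$ are dense in $L^2(\mathcal F_\pi)$, so $S_0$ satisfies (5).

Finally, choose a bounded centred symmetric $S_1$ with $\|S_1-S_0\|_2\le\eta\sqrt{a_1}$. Since $c(A_\pi)\ge a_1$, the function $S=S_1/(1+\eta)$ also satisfies (5). For small $\eta$ it has the required inner product with $\bar W$. ∎

### 5.4 From One Binary to the Whole Experiment

Fix $n$ and $S$ as in Lemma 5.4. For $|u|\,\|S\|_\infty<1$, define a hierarchical law $R_u$ as follows.

- The state of a binary is an entire array $W$, drawn from $(1+uS)P^{(n)}$. The binary is labelled by the root of $\mathbb T_n$.
- Each child inherits $W$ and is labelled by a uniformly chosen child of its parent's label.
- A measurement returns the entry of $W$ at its label.

Then
$$\mu(R_u)=\mu(P)+u\,\mathbb E[S\bar W],\qquad d_{\rm TV}(R_u^{(m)},P^{(m)})\le\frac{Lm^L}{n}+|u|\,\|S\|_\infty.\tag{7}$$
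For the second statement, two siblings somewhere in $\mathbb T_m$ share a label with probability at most $Lm^L/n$. Given that none do, the measurements under $R_0$ have law $P^{(m)}$. The last term bounds the effect of the tilt.

Apply this construction to each system. We may replace $S$ by $-S$ in either system, since this preserves (5). Call the resulting pair $\mathbf R_u$, and run any procedure with budget $B$.

Draw the labels of all potential nodes in advance. Let $\mathcal F$ be generated by the labels, the seed and the measurements taken. Let $W_j$ be the array of binary $j$, and $A_j$ the set of its entries that have been read. Let $K$ bound $|S|$ in both systems. Choose versions of $m_A=\mathbb E[S\mid W_A]$ bounded by $K$, with $m_\emptyset=0$, and put $Z_j=m_{A_j}(W_j)$ at the end of the experiment.

**Lemma 5.5.** *On $\mathcal F$, the likelihood ratio of $\mathbf R_u$ to $\mathbf R_0$ is $\prod_j(1+uZ_j)$. Under $\mathbf R_0$, the sum $\sum_jZ_j$ is centred,*
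$$\mathbb E\Big(\sum_jZ_j\Big)^2\le B,\qquad\text{and}\qquad\Pr\Big(\sum_jZ_j^2>B+B^{2/3}\Big)\to0\quad(B\to\infty).$$

*Proof.* The procedure takes $O(B)$ steps, so only finitely many arrays are involved. Condition on the labels and the seed. Each step reads at most one new entry, and which entry it reads is determined by the past.

At any step, the event that the sets $A_j$ take specified values depends only on the entries in those sets. Given the history, the arrays under $\mathbf R_0$ are therefore independent, and each has its original law conditioned on its revealed entries. Taking the conditional expectation of $\prod_j(1+uS(W_j))$ gives the likelihood ratio.

Every node counted in $c(A_j)$ is the label of a node of the same level that the procedure paid for. Thus
$$\sum_jc(A_j)\le B.\tag{8}$$

For each system, define Borel functions $v_A$ of $W_A$ by backward induction on $A$:
$$v_A=\max\Big\{m_A^2,\ \max_{e\notin A}\big(\mathbb E[v_{A\cup\{e\}}\mid W_A]-c(A\cup\{e\})+c(A)\big)\Big\}.$$
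Then $m_A^2\le v_A\le K^2$. Following the maximising choices from $\emptyset$, we either stop at once or obtain a plan $\pi$ with $v_\emptyset=\mathbb E[m_{A_\pi}^2-c(A_\pi)]$. Since $m_{A_\pi}=\mathbb E[S\mid\mathcal F_\pi]$, inequality (5) gives $v_\emptyset=0$ in either case.

By the recursion, $\sum_j\big(v_{A_j}(W_j)-c(A_j)\big)$ is a supermartingale over the steps of the procedure. It starts at zero and has bounded increments. By (8), its final value is at least $\sum_jZ_j^2-B$. Hence $\mathbb E\sum_jZ_j^2\le B$, and Azuma's inequality gives the tail statement.

Finally, each $m_{A_j}(W_j)$ is a martingale starting at zero. At each step only one of them, determined by the past, can move. The $Z_j$ are therefore centred and orthogonal. ∎

*Proof of Theorem 5.1(c).* Differentiate $\mathbb E_{R_u}\hat\mu=\mu(R_u)$ at $u=0$. Lemmas 5.4 and 5.5 give
$$\sqrt{\Gamma(P)}-\varepsilon\le\mathbb E[S\bar W]=\operatorname{cov}_{R_0}\Big(\hat\mu,\sum_jZ_j\Big)\le\sqrt{B\operatorname{var}_{R_0}\hat\mu}.$$
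For $m=\lceil B/\min_ia_i\rceil$, everything the procedure can see lies in $m$ independent arrays on $\mathbb T_m$. By (7), $\operatorname{var}_{R_0}\hat\mu\to\operatorname{var}_P\hat\mu$ as $n\to\infty$. Now let $\varepsilon\to0$. ∎

### 5.5 Derivation of the Lower Bound

*Proof of Theorem 5.1(b).* We may assume $\ell^*(\mathbf P)>0$. Fix $m$, an integer $n>2Lm^{L+1}$, and a small $\varepsilon>0$. Take $S_O,S_N$ from Lemma 5.4 and put $d_s=\mathbb E[S_s\bar W]$. Construct $\mathbf R_u$ from $-S_O$ and $S_N$.

Write $\mathbb P_t$ for the law of the experiment under $\mathbf R_{t/\sqrt B}$. The corresponding ratio is
$$\theta_t=\frac{\mu_N+td_N/\sqrt B}{\mu_O-td_O/\sqrt B},\qquad\text{and}\qquad\sqrt B\,\frac{\partial\theta_t}{\partial t}\to d:=\frac{d_N+\theta d_O}{\mu_O}>0\tag{9}$$
uniformly for bounded $t$. By (7), these pairs of laws lie in $U_m(\mathbf P)$ for bounded $t$ and large $B$.

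*A Gaussian limit.* Put $\Delta=B^{-1/2}\sum_jZ_j$, $J=B^{-1}\sum_jZ_j^2$ and $J'=\max\{J,1\}$. The sums have $O(B)$ bounded terms. So $J$ is bounded, and
$$\ln\frac{d\mathbb P_t}{d\mathbb P_0}=t\Delta-\tfrac12t^2J+O(B^{-1/2}),$$
with a deterministic error bound that is uniform for bounded $t$. In particular, $(d\mathbb P_t/d\mathbb P_0)^2$ is at most a constant times $d\mathbb P_{2t}/d\mathbb P_0$. Lemma 5.5 and the Cauchy–Schwarz inequality then give $J'\to1$ in $\mathbb P_t$-probability.

Fix $t$. Let $G$ be an independent standard normal variable, and put
$$D_t=\Delta-tJ+\sqrt{J'-J}\;G.$$
Integrating out $G$ shows that, uniformly in $F\in\mathcal F$ and bounded $h$,
$$\mathbb P_{t+h}(F)=(1+o(1))\,\mathbb E_t\big[\mathbf 1_F\,e^{hD_t-h^2J'/2}\big].$$
Taking $F$ to be the whole space shows that $\mathbb E_te^{hD_t}$ stays bounded for bounded $h$. By Cauchy–Schwarz we may therefore replace $J'$ by $1$:
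$$\mathbb P_{t+h}(F)=\mathbb E_t\big[\mathbf 1_F\,e^{hD_t-h^2/2}\big]+o(1),\tag{10}$$
with the same uniformity. In particular $\mathbb E_te^{hD_t}\to e^{h^2/2}$ for every $h$. Thus $D_t$ converges in distribution to $G$ under $\mathbb P_t$.

*False coverage.* Fix $H>0$ and put $\psi(x)=\int_{-H}^He^{hx-h^2/2}\,dh$. This function is continuous, even, and increasing in $|x|$. Let $F_t=\{\theta_t\in I_B\}$. Honesty gives $\mathbb P_t(F_t^c)\le\alpha$, and pointwise
$$\mathbf 1_{F_t}\psi(D_t)\ge\min\{\psi(D_t),\psi(z)\}-\psi(z)\mathbf 1_{F_t^c}.$$
Since $\Pr(|G|>z)=\alpha$, equation (10) yields
$$\liminf_{B\to\infty}\int_{-H}^H\mathbb P_{t+h}(F_t)\,dh\ \ge\ \mathbb E\big[\psi(G)\mathbf 1_{|G|\le z}\big]=\int_{-H}^H\Pr(|G+h|\le z)\,dh=:\zeta_H.$$
By Fubini's theorem, $\zeta_H\to2z$ as $H\to\infty$.

*Length.* Integrate over $t\in[-T,T]$. Fatou's lemma, the substitution $y=t+h$, and (9) give
$$\begin{aligned}2T\zeta_H&\le\liminf_{B\to\infty}\int_{-T-H}^{T+H}\mathbb E_y\,\mathrm{Leb}\{t\in[-T,T]:\theta_t\in I_B\}\,dy\\&\le\frac{2(T+H)}{d}\,\liminf_{B\to\infty}\ \sup_{\mathbf Q\in U_m(\mathbf P)}\sqrt B\,\mathbb E_{\mathbf Q}|I_B|.\end{aligned}$$
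Let $T\to\infty$ and then $H\to\infty$. The last limit inferior is at least $2zd$, and $2zd\ge\ell^*(\mathbf P)-2z(1+\theta)\varepsilon/\mu_O$. Let $\varepsilon\to0$. ∎

## 6 Evaluation

We now compare the optimum with the method of Kalibera and Jones analytically. Their design uses about $B/(C_O+C_N)$ binaries of each system, where $C_s$ and $V_s$ refer to a fixed balanced rule. Expanding Fieller's formula shows that $\sqrt B$ times the length of their interval converges in probability to
$$\frac{2z}{\mu_O}\sqrt{(C_O+C_N)(V_N+\theta^2V_O)}\ \ge\ \frac{2z}{\mu_O}\Big(\sqrt{C_NV_N}+\theta\sqrt{C_OV_O}\Big)\ \ge\ \ell^*(\mathbf P).$$
The first inequality is Cauchy–Schwarz and reflects the division of the budget between the systems. The rest of this section quantifies the second.

### 6.1 Explicit Bounds

Put $\tau_i^2(x)=\operatorname{var}(\mathbb E[Y\mid X_i]\mid X_{i+1}=x)$, taking $X_{L+1}$ to be constant, and $\sigma_i^2=\mathbb E\tau_i^2$. A law has *constant variances* if every $\tau_i$ is constant, as Kalibera and Jones assume.

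Let $\Gamma_{\rm bal}$ be the infimum of (1) over positive integer counts. Let $\Gamma_0$ be its infimum over real $k_1\ge\dots\ge k_L>0$. By Cauchy–Schwarz, $\Gamma_0\ge(\sum_i\sqrt{a_i}\,\sigma_i)^2$.

**Proposition 6.1.** *Every hierarchical law satisfies*
$$\Big(\sum_i\sqrt{a_i}\;\mathbb E\tau_i\Big)^2\le\Gamma\le\Gamma_{\rm bal}\le\frac{\Gamma_0}{2\ln^22}.$$
*An unbiased rule has $CV\ge\Gamma_0$ if the law has constant variances, or if the rule chooses its leaves without looking at the data.*

*Proof.* Fix an unbiased rule with output $f$, and bounded Borel functions $\gamma_i$ of $X_{i+1}$. For a node $v$ of level $i$, write $\gamma_v,\tau_v$ for the values of $\gamma_i,\tau_i$ at its parent's state. Let $\epsilon_v$ be the conditional mean of $Y$ at $v$ minus that at its parent.

Let $\mathcal G_v$ be generated by the lottery and the states outside the subtree of $v$. Then $\mathbb E[\epsilon_v\mid\mathcal G_v]=0$ and $\mathbb E[\epsilon_v^2\mid\mathcal G_v]=\tau_v^2$. A balanced sample mean minus $\mu$ is the sum over levels of the averages of its $\epsilon_v$. By orthogonality, (1) holds without constant variances, so $\Gamma\le\Gamma_{\rm bal}$.

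The variable $\Xi=\sum_v\gamma_v\epsilon_v$ and the joint law of the states are invariant under $G_n$. Unbiasedness therefore gives
$$\mathbb E[(f-\mu)\Xi]=\mathbb E[(\bar W-\mu)\Xi]=\sum_i\mathbb E[\gamma_i\tau_i^2].$$

Say that $v$ is *entered* if a leaf in its subtree is read. This event lies in $\mathcal G_v$, and $f$ is $\mathcal G_v$-measurable on its complement. So the left side is unchanged if we restrict the sum $\Xi$ to entered nodes.

Order the entered nodes by time of entry, ancestors first. The event that $v$ is entered after $u$ lies in $\mathcal G_v$, and on that event $\gamma_u\epsilon_u$ is $\mathcal G_v$-measurable. The cross terms in the square of the restricted sum thus have mean zero. By Cauchy–Schwarz,
$$\Big(\sum_i\mathbb E[\gamma_i\tau_i^2]\Big)^2\le V\cdot\mathbb E\sum_{v\text{ entered}}\gamma_v^2\tau_v^2.\tag{11}$$

With $\gamma_i=\sqrt{a_i}/\max\{\tau_i,\eta\}$, the right side is at most $VC$. Letting $\eta\to0$ proves the first inequality.

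Next let $k_i$ be the expected number of entered nodes at level $i$, so that $k_1\ge\dots\ge k_L=1$, and take $\gamma_i=1/k_i$. In either case of the last assertion, (11) reduces to $V\ge\sum_i\sigma_i^2/k_i$. Since $C=\sum_ia_ik_i$, we get $CV\ge\Gamma_0$.

The bound on $\Gamma_{\rm bal}$ is the power-of-two rounding of Roundy [1985], in the randomised form of Teo and Bertsimas [2001]. Given real $k_1\ge\dots\ge k_L>0$ and $U$ uniform on $[0,1)$, put $\tilde k_i=2^{\lfloor\log_2k_i+U\rfloor-U}$. The ratios $\tilde k_i/\tilde k_{i+1}$ are positive integers, and
$$\mathbb E\tilde k_i=\frac{k_i}{2\ln2},\qquad\mathbb E\frac1{\tilde k_i}=\frac1{k_i\ln2}.$$
Expression (1) is invariant under scaling. By Cauchy–Schwarz, some value of $U$ increases it by a factor of at most $1/(2\ln^22)$. ∎

### 6.2 Constant Variances

Here Proposition 6.1 gives $\Gamma_0\le\Gamma\le\Gamma_{\rm bal}\le\Gamma_0/(2\ln^22)$. If the counts (2) are positive integers, then $\Gamma=(\sum_i\sqrt{a_i}\,\sigma_i)^2$. By Theorem 5.1, those counts are then optimal among all adaptive procedures.

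For any pair of laws with constant variances, (4) shows that a library of balanced rules alone achieves asymptotic length at most $\ell^*/(\sqrt2\ln2)<1.0202\,\ell^*$.

Balanced rules can nevertheless be strictly suboptimal. Take $L=2$, $a_1=1$, $a_2=9$ and $Y=y_0+2\sigma\xi_2+\sigma\xi_1$. Here $\xi_2$ and $\xi_1$ are independent fair signs attached to the binary and the measurement. Then $\Gamma_{\rm bal}=\min_n(9+n)(4+1/n)\sigma^2=49.5\,\sigma^2$.

Put $g(y)=y_0+2\sigma\operatorname{sign}(y-y_0)$. Read one or two leaves with equal probability, and output
$$g(Y_1)+\tfrac23\sum_{j\text{ read}}\big(Y_j-g(Y_j)\big).$$
The expected number of terms in the sum is $3/2$, so this rule is unbiased. It has $C=21/2$ and $V=14\sigma^2/3$. This matches the lower bound, so $\Gamma=49\,\sigma^2$.

### 6.3 Unequal Variances

Take $L=2$. Suppose that a fraction $p$ of binaries give independent times $y_0\pm\sigma$ with equal probabilities, and the others always give $y_0$. The rule of Section 4.1 has
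$$C=a_2+a_1(1+p(n-1)),\qquad V=p\sigma^2/n.$$
Letting $n\to\infty$ and using Proposition 6.1 gives
$$\Gamma=a_1p^2\sigma^2,\qquad\Gamma_0=\Gamma_{\rm bal}=a_1p\sigma^2.$$
If both systems are of this kind, every balanced design gives an interval that is asymptotically longer than the optimum by a factor of at least $1/\sqrt p$.

A strict gain is not special to this example.

**Proposition 6.2.** *Fix $a_1$ and a two-level law with $\sigma_2>0$. As $a_2\to\infty$,*
$$\sqrt\Gamma=\sqrt{a_2}\,\sigma_2+\sqrt{a_1}\;\mathbb E\tau_1+o(1).$$
*Hence, unless $\tau_1$ is almost surely constant, $\Gamma$ is strictly below the value of (1) at the counts (2) for all large $a_2$.*

*Proof.* The lower bound is in Proposition 6.1. For the upper bound put $\lambda=\sqrt{a_2}/\sigma_2$ and fix $\eta>0$. Read $k$ leaves and compute their sample standard deviation $\hat\tau$. Then read $\nu=\lceil\lambda(\hat\tau+\eta)/\sqrt{a_1}\rceil$ further leaves and output their average.

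Since $\nu$ is bounded, this is a rule on a finite tree. Under a random relabelling, its conditional mean given the first $k$ leaves is the average of all remaining entries, and that average has mean $\bar w$. So the rule is unbiased.

We have $C=a_2+a_1(k+\mathbb E\nu)$ and $V=\sigma_2^2+\mathbb E[\tau_1^2/\nu]$. Therefore
$$2\sqrt{CV}\le\frac C\lambda+\lambda V\le2\sqrt{a_2}\,\sigma_2+\frac{a_1(k+1)}\lambda+\sqrt{a_1}\;\mathbb E\Big[\hat\tau+\eta+\frac{\tau_1^2}{\hat\tau+\eta}\Big].$$
Subtract $2\sqrt{a_2}\,\sigma_2$. Let $a_2\to\infty$, then $k\to\infty$, then $\eta\to0$. The last assertion follows because $\mathbb E\tau_1<\sigma_1$ when $\tau_1$ is not constant. ∎

### 6.4 Summary of Evaluation

With constant variances, adapting within a binary shortens the interval by at most about two per cent. With unequal variances it can shorten the interval by any factor. In two-level experiments with expensive binaries, the lower level contributes its mean standard deviation, where balanced designs pay for the root mean square.

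## 7 Conclusion

The shortest honest interval for a ratio of means in a hierarchical experiment is determined by one number per system, the least cost–variance product of an unbiased rule for a single binary. Interleaving binaries, revisiting them and using biased estimators bring no further first-order gain. The counts of Kalibera and Jones attain this number when variances are constant and the counts are integers.

Our coverage guarantee holds at every budget, but optimality of length is asymptotic. The safety margins in Section 4.2 are conservative, so the procedure falls back at small budgets. The universal library establishes attainability and is not designed to be searched quickly. Tighter margins and efficient search for good rules are the main steps still needed for routine use.
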